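# Conditional Stochastic Optimization at the Optimal Rate with Low-Dimensional Inner Functions

Claude

*Autonomous unpublished manuscript*

## Abstract

Conditional stochastic optimization (CSO) minimizes an average of nonlinear functions of conditional expectations. Under standard smoothness assumptions, known methods find an $\epsilon$-stationary point with $\tilde O(\epsilon^{-4})$ oracle calls, or with $O(m\epsilon^{-3})$ calls when there are only $m$ contexts. Whether $\epsilon^{-3}$ is attainable without the factor $m$ has remained open, even for scalar inner functions. We show that it is, up to logarithms, for every fixed inner dimension $p$. We first give Relay, a procedure that answers adaptively chosen expectation queries from reused contexts. We then give RelayGD, which finds an $\epsilon$-stationary point with $\tilde O(\sqrt p\,\epsilon^{-3})$ inner oracle calls, for any number of contexts and decision variables. A lower bound of $\Omega(\epsilon^{-3})$ holds under the same assumptions.

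## 1 Introduction

Conditional stochastic optimization [1] is the problem

$$\min_{x\in\mathbb R^d}F(x):=\mathbb E_i\big[f_i(g_i(x))\big],\qquad g_i(x):=\mathbb E\big[g_i(x;\xi)\mid i\big]\in\mathbb R^p. \tag{1}$$

Here $i$ is a random *context*, and the law of the inner sample $\xi$ depends on $i$. When $i$ is uniform on $m$ values, (1) is called finite-sum coupled compositional optimization (FCCO) [5]. In many applications $d$ and $m$ are huge but $p$ is tiny. Instrumental variable regression, Bellman residual minimization and contrastive learning have $p=1$, and average precision maximization has $p=2$.

For single-level problems, variance reduction finds an $\epsilon$-stationary point with $O(\epsilon^{-3})$ calls [8]. For (1), an accurate gradient requires estimating $g_i(x)$ to accuracy $\epsilon$ for at least some contexts, at a cost of $\epsilon^{-2}$ samples each. Doing this for new contexts at each of $\epsilon^{-2}$ steps gives $\tilde O(\epsilon^{-4})$ [2]. Tracking every context along the trajectory gives $O(m\epsilon^{-3})$ [6].

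A natural compromise is to track only a few contexts, but this couples two errors. The *inner estimation error* is cheap to control only if a context is kept for many steps. The *reuse error* arises because the iterates then depend on the kept contexts, which cease to represent the population. Adding noise controls the reuse error, but the noise required is too large for a gradient step.

We resolve this conflict with a chain of estimators. Long-lived contexts give very noisy answers. These answers train a reweighting of shorter-lived contexts, whose answers need only half the noise variance, and so on. Short-lived contexts are cheap because they never measure their inner value accurately. They measure its increments and treat its starting value as an unknown with $\tilde O(p)$ bits. Our contributions are as follows.

1. We propose Relay and RelayGD, and prove that RelayGD needs $\tilde O(\sqrt p\,\epsilon^{-3})$ inner oracle calls. For $p\le2$, this also bounds the number of evaluations of $\nabla f_i$.
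2. We verify an $\Omega(\epsilon^{-3})$ lower bound in the same problem class. The inner oracle complexity of CSO and FCCO is therefore $\tilde\Theta(\epsilon^{-3})$ for every fixed $p$.

**Organization.** Section 2 reviews earlier work and Section 3 sets up the model. Section 4 presents the algorithms, Section 5 their guarantees, and Section 6 the consequences for finitely many contexts. Section 7 concludes. Proofs are in the appendices.

**Notations.** $\|\cdot\|$ is the Euclidean or spectral norm, $\nabla g$ is a $p\times d$ Jacobian, and $[k]=\{1,\dots,k\}$. The letters $C,c$ denote positive absolute constants, and $\tilde O$ hides powers of $\log(2p/\epsilon)$.

## 2 Related Works

**Conditional Stochastic Optimization.** Hu et al. [1] obtained $O(\epsilon^{-6})$, and $O(\epsilon^{-5})$ with variance reduction. Multilevel Monte Carlo reduced this to $\tilde O(\epsilon^{-4})$ [2] and was developed further in [3]. He and Kasiviswanathan [4] reached $O(\epsilon^{-3.5})$ by assuming higher-order smoothness of the outer functions. For FCCO, SOX [5] needs $O(m\epsilon^{-4})$ calls and MSVR [6] needs $O(m\epsilon^{-3})$; see also [7]. To our knowledge, the best published bound under our assumptions is $\tilde O(\min\{m\epsilon^{-3},\epsilon^{-4}\})$, even for $p=1$. We use the multilevel telescoping of [2] and the difference estimators of [8], arranged on a binary tree as in [17].

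**Adaptive Data Analysis.** Noise addition allows a sample to be reused for adaptively chosen queries [10, 11]. Livni [12] studied the limits of such reuse for gradients. Relay draws on private multiplicative weights [13] and the likelihood-ratio analysis of Gaussian noise [14]. Training one estimator from the noisy answers of another also appears in private knowledge transfer [15]. Our reduction from vector means to scalar queries follows [16].

## 3 Preliminaries

**Conditional Stochastic Optimization.** We make the assumptions of the smooth setting of [1].

**Assumption 1.** Every $f_i:\mathbb R^p\to\mathbb R$ is 1-Lipschitz and has a 1-Lipschitz gradient.

**Assumption 2.** Every $g_i(\cdot;\xi)$ is 1-Lipschitz and has a 1-Lipschitz Jacobian.

**Assumption 3.** $\mathbb E[\|g_i(x;\xi)-g_i(x)\|^2\mid i]\le1$ for all $i,x$, and $F(0)-\inf F\le1$.

Setting the constants to one loses nothing. If they are at most $K\ge1$, replace $g$ by $g/K$ and $f(u)$ by $f(Ku)/K^3$. Under these assumptions $\nabla F$ is 2-Lipschitz.

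An algorithm may draw contexts, keep them, and draw inner samples for any context it holds. An *inner call* returns $g_i(x;\xi)$ and $\nabla g_i(x;\xi)$ at one point. Every evaluation is counted, including those of a previously used $\xi$. An *outer call* returns $\nabla f_i(u)$ and uses no inner samples.

**Adaptive Queries.** Let $P$ be a distribution, whose draws $z$ we call *particles*. We write $Ph=\int h(z)\,P(dz)$, holding $h$ fixed even when it is random. An *analyst* chooses functions $h_1,\dots,h_k$ with values in $[-1,1]$, using its own randomness and the earlier answers. The $t$-th answer should approximate $Ph_t$. The number $k$ is a power of two, and a *window* is a dyadic interval $I\subseteq[k]$.

For each window that we use, the analyst also supplies a finite set $\Theta_I$. Together with each $h_t$, $t\in I$, it supplies a function $h_{I,t}(z,\theta)\in[-1,1]$ of $z$ and $\theta\in\Theta_I$. This is a cheap version of $h_t$, in which everything that happened before $I$ is replaced by a guess $\theta$. For $I=[k]$, the set $\Theta_I$ is a singleton and $h_{I,t}=h_t$.

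## 4 Conditional Stochastic Optimization with Reused Contexts

We begin with Relay. For a score vector $S\in\mathbb R^{\Theta_I}$, define

$$\varphi(S)=2\ln\Big(\frac12+\frac1{2|\Theta_I|}\sum_{\theta\in\Theta_I}e^{S_\theta}\Big). \tag{2}$$

The gradient $\nabla\varphi(S)$ gives nonnegative weights to the guesses. Their relative sizes select a guess. Their total, which is at most two, reweights the particle to correct for reuse.

**Algorithm 1 (Relay).**

*Input:* powers of two $N,D,k$ with $2N\le D\le k$. Set $J=\log_2k$ and $n=\lceil\sqrt{512JDN}\rceil$. For $0\le j<J$, set

$$\sigma_j^2=2^j/N,\qquad \eta_j=2^{-j-1},\qquad W_j=\min\{k,2^jD\}.$$

Layer $j$ splits $[k]$ into windows of length $W_j$. At the start of each window $I$, it draws new particles $z_1,\dots,z_n$ and resets its score function $S(z,\theta)$ to zero.

For $t=1,\dots,k$:

1. With probability $N/k$, draw a fresh $z$ and set $A_t^J=(k/N)h_t(z)$. Otherwise set $A_t^J=0$.
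2. Each layer $j<J$ draws $\zeta_t^j\sim\mathcal N(0,1)$ and computes
$$A_t^j=\frac1n\sum_{a=1}^n\big\langle\nabla\varphi(S(z_a,\cdot)),\,h_{I,t}(z_a,\cdot)\big\rangle+\sigma_j\zeta_t^j.$$
3. Each layer $j<J$ updates $S(z,\theta)\leftarrow S(z,\theta)+\eta_j(A_t^{j+1}-A_t^j)\,h_{I,t}(z,\theta)$.
4. Answer $A_t^0$.

The update defines $S$ for every $z$, but a layer evaluates it only on its own particles.

We now build the optimizer. Let $L$ be an integer larger than a sufficiently large absolute constant, and put

$$\gamma=2^{-L},\qquad \Lambda=L+\lceil\log_2p\rceil .$$

An *epoch* consists of $2^L$ steps of length at most $\gamma$, with iterates relabeled $x_0,x_1,\dots$ Level $\ell\in\{0,\dots,L\}$ sees only the points

$$x^\ell_\tau=x_{\tau2^{L-\ell}},\qquad 0\le\tau<2^\ell .$$

We call $\tau$ a *round*. The points of consecutive rounds are at most $2^{-\ell}$ apart.

A particle $z$ consists of a context $i$ and an infinite sequence of independent inner samples, drawn as needed. Each estimate below uses its own designated samples. Let $[\cdot]_\ell$ denote rounding to the nearest point of $\mathbb G_\ell=(2^{-\ell}/\sqrt p)\mathbb Z^p$. Let $\mathrm{Med}(x,b)$ be the geometric median of $C\Lambda$ averages, each of $b$ samples $g_i(x;\xi)$.

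The level-$\ell$ *tracker* of the particle starts at $u_0^\ell=[\mathrm{Med}(x_0,4^\ell)]_\ell$. For $\tau\ge1$, let $r=r(\tau)$ be the largest power of two dividing $\tau$, and set

$$u^\ell_\tau=u^\ell_{\tau-r}+\Big[\frac1{r^2}\sum_{a=1}^{r^2}\big(g_i(x^\ell_\tau;\xi_a)-g_i(x^\ell_{\tau-r};\xi_a)\big)\Big]_\ell . \tag{3}$$

With $\tau'=\lfloor\tau/2\rfloor$ and one further sample $\xi$, define

$$Y^\ell_\tau(z)=\nabla g_i(x^\ell_\tau;\xi)^{\top}\nabla f_i(u^\ell_\tau)-\nabla g_i(x^{\ell-1}_{\tau'};\xi)^{\top}\nabla f_i(u^{\ell-1}_{\tau'}). \tag{4}$$

The second term is omitted for $\ell=0$. The means of these vectors telescope over $\ell$ to an approximation of $\nabla F$.

**Algorithm 2 (RelayGD).**

Start at $0$ and run $2^L$ epochs. In each epoch, start a new copy of Relay for every level $\ell$, with

$$q=2^\ell,\qquad N=4^{L-\ell},\qquad D=2^{\lceil\log_2(p\Lambda N)\rceil},\qquad k=qD.$$

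Also set $M=4\Lambda^3/q$. For $s=0,\dots,2^L-1$, perform steps 1–3 for every $\ell$ such that $\tau=s/2^{L-\ell}$ is an integer, and then perform step 4.

1. Draw $N$ fresh particles and evaluate only their Jacobians in (4). Let the columns of $U\in\mathbb R^{d\times D}$ be an orthonormal basis of the span of all their rows, padded with zero columns.
2. Draw a diagonal matrix $E$ of independent random signs. Put $v_a=UEb_a$, where $b_1,\dots,b_D$ are the columns of a $\pm1$ Hadamard matrix.
3. Submit to Relay the $D$ queries
$$z\mapsto\mathrm{clip}_{[-1,1]}\big(\langle v_a,Y^\ell_\tau(z)\rangle/M\big),\qquad a\in[D]. \tag{5}$$
From the answers $A_1,\dots,A_D$, form $G^\ell_\tau=(M/D)\sum_aA_av_a$.
4. Let $G_s$ be the sum of the latest estimates of all levels. Set $x_{s+1}=x_s-\gamma G_s/\|G_s\|$, with $0/0=0$.

*Output:* a point $\hat x$ chosen uniformly from the $4^L$ points at which a step was taken.

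It remains to specify the cheap queries. Each window of Relay covers whole rounds $\tau_0,\dots,\tau_0+R-1$, where $R$ is a power of two dividing $\tau_0$. If $R<q$, put

$$c_I(z)=[\mathrm{Med}(x^\ell_{\tau_0},q)]_\ell,\qquad \Gamma=\{u\in\mathbb G_\ell:\|u\|\le3\Lambda^2/\sqrt q\},\qquad\Theta_I=\Gamma^2. \tag{6}$$

To compute $h_{I,t}(z,\theta)$, replace $u^\ell_{\tau_0}$ by $c_I+\theta_1$ and $u^{\ell-1}_{\lfloor\tau_0/2\rfloor}$ by $c_I+\theta_2$. Then apply (3)–(5). This is well defined because $\tau-r(\tau)\ge\tau_0$ whenever $\tau_0<\tau<\tau_0+R$, and likewise at level $\ell-1$. All guesses share the same inner calls.

## 5 Convergence Analysis

### 5.1 Additional Assumptions

The guarantee for Relay requires that some guess be correct throughout each window.

**Assumption 4.** For each window $I$ used by Relay, $N\ln|\Theta_I|\le D$. Moreover, there is a map $z\mapsto\theta_I(z)\in\Theta_I$, fixed when the first query of $I$ is chosen, such that for every history and every $t\in I$,

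$$P\{z:h_{I,t}(z,\theta_I(z))\ne h_t(z)\}\le k^{-2}.$$

Relay never evaluates $\theta_I$. This assumption does not restrict problem (1), since Lemma 4 derives it for RelayGD from Assumptions 1–3.

### 5.2 Convergence Analysis for Relay and RelayGD

**Theorem 1.** Against any analyst satisfying Assumption 4, Relay achieves

$$\frac1k\sum_{t=1}^k\mathbb E\,(A_t^0-Ph_t)^2\le\frac{C\log_2k}{N}.$$

The proof shows that each layer halves the noise variance while adding only $O(1/N)$ to the remaining mean squared error. Applying this at every level gives our main result.

**Theorem 2.** Suppose Assumptions 1–3 hold and $0<\epsilon<1$. For a suitable $L=O(\log(2p/\epsilon))$, RelayGD satisfies $\mathbb E\|\nabla F(\hat x)\|\le\epsilon$. Its expected number of inner calls and sampled contexts is

$$\tilde O(\sqrt p\,\epsilon^{-3}).$$

For fixed $p$, its expected number of outer calls is $\tilde O(\epsilon^{-\max\{3,\,2+p/2\}})$.

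Markov's inequality converts this into a fixed budget of the same order with success probability at least $2/3$. Each inner sample is evaluated at no more than two points.

The exponent three is known to be optimal under mean-squared smoothness [9]. Assumption 2 is stronger than that condition, so we also prove a lower bound within our class.

**Theorem 3.** Let $0<\epsilon<c$. For every randomized algorithm making at most $c\epsilon^{-3}$ inner calls, there is an instance satisfying Assumptions 1–3 on which $\|\nabla F(\hat x)\|>\epsilon$ with probability at least $0.9$. The instance has one context, $p=1$ and $f(u)=u$.

**Remark 1.** Theorems 2 and 3 match up to logarithms for fixed $p$, uniformly in $d$ and in the distribution of contexts. For $p\le2$, they match even when outer calls are charged. We do not show that the factor $\sqrt p$ is necessary. The logarithmic factors are large and the enumeration of guesses is exponential in $p$, so these are complexity results and we make no claim of practical speed.

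## 6 Coupled Compositional and Federated Learning

Consider $F(x)=\frac1m\sum_{i=1}^mf_i(g_i(x))$. In a federated system, $g_i$ is an expectation over the data of client $i$, and only that client can estimate it.

**Corollary 1.** Under Assumptions 1–3, an $\epsilon$-stationary point can be found with $\tilde O(\sqrt p\,\epsilon^{-3})$ expected inner calls for every $m$. The expected number of calls to each block is $\tilde O(\sqrt p\,\epsilon^{-3}/m)$.

*Proof.* Apply Theorem 2. Every particle has a uniform context, and the number of calls made for it does not depend on that context. ∎

For fixed $p$, this removes the factor $m$ from the bound of [6], and the expected workload per client decreases linearly in $m$. Clients need not be similar. Outer functions with discontinuous second derivatives, such as the Huber loss, are covered.

## 7 Conclusion

With inner functions of fixed dimension, conditional stochastic optimization has the same inner oracle complexity as single-level stochastic optimization, up to logarithms. The optimal dependence on $p$ remains open, as does the optimal number of outer calls for $p\ge3$.

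## Appendix A. Preliminaries

**Proposition 1** ([19, 20]). Let $X$ be a random vector in a Euclidean space and let $0<\beta<1/2$. Each of the following holds with probability at least $1-\beta$.

a) If $\mathbb E\|X-\mathbb EX\|^2\le1$, the geometric median of at least $C\ln(1/\beta)$ independent averages, each of $b$ independent copies, is within $C/\sqrt b$ of $\mathbb EX$.

b) If $\|X-\mathbb EX\|\le a$, the average of $b$ independent copies is within $a\sqrt{2\ln(2/\beta)/b}$ of $\mathbb EX$.

**Proposition 2.** Let $\kappa(x)=2\ln\cosh(x/2)$, and let $\varphi$ be as in (2).

a) $\|\nabla\varphi(S)\|_1\le2$ and $\varphi(S+u)\le\varphi(S)+\langle\nabla\varphi(S),u\rangle+\|u\|_\infty^2$.

b) For any $\theta$, if $x=S_\theta-\ln|\Theta_I|$, then $\varphi(S)\ge x+\kappa(x)$.

c) If $|y|\le1$, then $yx-\kappa(x)\le2y^2$ for all $x$.

*Proof.* Up to an additive constant, $\varphi/2$ is a log-sum-exp with one extra fixed coordinate. Its gradient is a subprobability vector. Its second derivative in direction $u$ is a variance, which is at most $\|u\|_\infty^2$. This gives a). For b), keep one term of the sum in (2) and use $2\ln((1+e^x)/2)=x+\kappa(x)$. For c), the supremum over $x$ equals $(1+y)\ln(1+y)+(1-y)\ln(1-y)$. Now apply $\ln(1+a)\le a$. ∎

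## Appendix B. Proof for the Relay Algorithm

For $j<J$, let $e_t^j=A_t^j-\sigma_j\zeta_t^j-Ph_t$ be the error of layer $j$ before noise is added, and set $e_t^J=0$. Then $|e_t^j|\le3$.

Condition on the past, on the current queries, and on the particles of all layers $j<J$. The errors $e_t^j$ are then fixed. The noises $A_t^j-Ph_t-e_t^j$, for $0\le j\le J$, are independent and centered, with variances at most $2^j/N$.

Fix a layer $j<J$ and one of its windows $I$, and drop the index $j$ from $\eta,\sigma,W$. Write

$$e_t=e_t^j,\qquad e_t'=e_t^{j+1},\qquad r_t=A_t^{j+1}-A_t^j .$$

The preceding observation gives

$$\mathbb E[r_te_t]=\mathbb E[(e_t'-e_t)e_t],\qquad \mathbb E r_t^2\le\mathbb E(e_t'-e_t)^2+3\sigma^2\le39k. \tag{7}$$

Let $\hat P$ be the empirical distribution of the particles of this window, and let $S_t$ be the score before query $t$. Put

$$w_t(z)=\langle\nabla\varphi(S_t(z,\cdot)),h_{I,t}(z,\cdot)\rangle\in[-2,2],$$

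so that $e_t=\hat Pw_t-Ph_t$. Define the potential

$$\Psi_t=\hat P\big[\varphi(S_t(z,\cdot))\big]-P\big[S_t(z,\theta_I(z))\big].$$

It is zero at the start of $I$. The subscript "end" refers to the state after the last update in $I$.

### B.1 Descent in Potential Function

**Lemma 1.**

$$\mathbb E\Psi_{\rm end}\le\frac\eta2\sum_{t\in I}\mathbb E\big[(e_t')^2-e_t^2\big]+W\Big(3\eta^2\sigma^2+\frac{C\eta}k\Big).$$

*Proof.* By Proposition 2a), the first term of $\Psi_t$ increases by at most $\eta r_t\hat Pw_t+\eta^2r_t^2$. By Assumption 4, the subtracted term increases by at least $\eta r_tPh_t-2\eta|r_t|k^{-2}$. Hence

$$\Psi_{t+1}-\Psi_t\le\eta r_te_t+\eta^2r_t^2+2\eta|r_t|k^{-2}.$$

Take expectations and use (7). Since $\eta\le1/2$,

$$(e'_t-e_t)e_t+\eta(e_t'-e_t)^2\le\tfrac12\big((e_t')^2-e_t^2\big).$$

Summing over $t\in I$ proves the claim. ∎

### B.2 Bound for Reuse Error

**Lemma 2.** With $\rho=16W/(n^2\sigma^2)$,

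$$\mathbb E\Psi_{\rm end}\ge-\ln|\Theta_I|-4\rho-C/k.$$

*Proof.* Let $X(z)=S_{\rm end}(z,\theta_I(z))-\ln|\Theta_I|$. Proposition 2b) and symmetry among the particles give

$$\mathbb E\Psi_{\rm end}\ge-\ln|\Theta_I|+\mathbb E\big[X(z_1)+\kappa(X(z_1))\big]-\mathbb E[PX]. \tag{8}$$

Draw an independent $z'\sim P$, and consider a second experiment in which $z'$ replaces $z_1$. Condition on $z'$ and on all random inputs except the noises $\zeta_t=\zeta_t^j$, $t\in I$.

The particles of this window affect the analyst and the other layers only through the answers $A_t^j$, $t\in I$. Thus each function $w_t$ is determined by the earlier such answers, and the function $X$ is determined by all of them. The rules that determine them are the same in both experiments.

The density of these answers in the second experiment relative to the first is therefore

$$\mathcal L=\exp\Big(\sum_{t\in I}\big(d_t\zeta_t-d_t^2/2\big)\Big),\qquad d_t=\frac{w_t(z')-w_t(z_1)}{n\sigma}.$$

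Each $d_t$ is determined before $\zeta_t$ is drawn, and $d_t^2\le\rho/W$. Integrating the Gaussians one at a time gives

$$\mathbb E\mathcal L=1,\qquad\mathbb E\mathcal L^\lambda\le e^{\lambda(\lambda-1)\rho/2}\quad(\lambda\ge1). \tag{9}$$

Now remove the conditioning. In the second experiment, the function $X$ has its original law and is independent of $z_1$. Hence $\mathbb E[PX]=\mathbb E[\mathcal LX(z_1)]$. By (8), it suffices to bound the left side of the following inequality:

$$\mathbb E\big[(\mathcal L-1)X(z_1)-\kappa(X(z_1))\big]\le2\,\mathbb E(\mathcal L-1)^2+\mathbb E\big[\mathcal L|X(z_1)|\mathbf 1_{\{\mathcal L>2\}}\big].$$

Here we used Proposition 2c) when $\mathcal L\le2$, and $\kappa\ge0$ otherwise.

Our parameters give $\rho\le16DN/n^2\le1/(32J)$. By (9), the first term is at most $2(e^\rho-1)\le4\rho$. For the second term, take $\lambda=32J$ in (9):

$$\mathbb E\big[\mathcal L^2\mathbf 1_{\{\mathcal L>2\}}\big]\le2^{2-\lambda}e^{\lambda/2}\le4k^{-8}.$$

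Also $|X(z_1)|\le k+\sum_{t\in I}|r_t|$, so (7) gives $\mathbb EX(z_1)^2\le Ck^3$. By Cauchy–Schwarz, the second term is at most $C/k$. ∎

### B.3 Proof of Theorem 1

Combining Lemmas 1 and 2,

$$\frac1W\sum_{t\in I}\mathbb E\big[e_t^2-(e_t')^2\big]\le6\eta\sigma^2+\frac Ck+\frac{2\big(\ln|\Theta_I|+4\rho+C/k\big)}{\eta W}.$$

The right side is at most $C/N$, for the following reasons.

- We have $\eta\sigma^2=1/(2N)$, $\eta W\ge1$ and $k\ge N$.
- We have $\rho/(\eta W)=32N/n^2\le1/N$.
- If $W=k$, then $\ln|\Theta_I|=0$. Otherwise $\eta W=D/2$, and so $\ln|\Theta_I|/(\eta W)\le2/N$.

Average over the windows of layer $j$ and sum over $j=0,\dots,J-1$. Since $e_t^J=0$, this gives $k^{-1}\sum_t\mathbb E(e_t^0)^2\le CJ/N$. The noise of layer $0$ adds $\sigma_0^2=1/N$. ∎

## Appendix C. Proof for the RelayGD Algorithm

Fix an epoch and condition on its starting point. Put $\beta=2^{-10\Lambda}$ and $\delta=2^{-9\Lambda}$. Since $\Lambda$ is large, $(2L+3)\beta\le\delta$.

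Statements under $P$ concern an independent particle, with the trajectory held fixed. They hold for every trajectory whose steps have length at most $\gamma$.

### C.1 Bound for Inner Estimation Error

**Lemma 3.** For all $\ell,\tau$:

a) $P\{\|u^\ell_\tau-g_i(x^\ell_\tau)\|>\Lambda^22^{-\ell}\}\le(L+1)\beta$.

b) $\|Y^\ell_\tau\|\le2$ always, and $P\{\|Y^\ell_\tau\|>4\Lambda^22^{-\ell}\}\le\delta$.

*Proof.* Unrolling (3) writes $u^\ell_\tau$ as $u_0^\ell$ plus at most $\ell$ increments. Each rounding contributes an error of at most $2^{-\ell-1}$. By Proposition 1a), the initial median has error at most $C2^{-\ell}$, except with probability $\beta$.

Each increment averages $r^2$ vectors of norm at most $r2^{-\ell}$, independent given $i$. By Proposition 1b), its error is at most $C\sqrt\Lambda\,2^{-\ell}$, except with probability $\beta$. The total error is at most $C\Lambda^{3/2}2^{-\ell}\le\Lambda^22^{-\ell}$, which proves a).

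Both terms in (4) have norm at most one, which also settles b) for $\ell=0$. For $\ell\ge1$, the two points in (4) are at most $2^{-\ell}$ apart. Assumptions 1 and 2 then give

$$\|Y^\ell_\tau\|\le2\cdot2^{-\ell}+\|u^\ell_\tau-g_i(x^\ell_\tau)\|+\|u^{\ell-1}_{\tau'}-g_i(x^{\ell-1}_{\tau'})\|.$$

Apply a) twice. ∎

**Lemma 4.** At every level, $k\le2^{3\Lambda}$ and Assumption 4 holds.

*Proof.* We have $k=qD\le2p\Lambda4^L\le2^{3\Lambda}$. Assumption 4 is trivial for $I=[k]$, so consider a window with $R<q$. Counting grid points coordinate by coordinate,

$$|\Gamma|\le\big(7\Lambda^2\sqrt{pq}\big)^p. \tag{10}$$

Since $pq\le2^\Lambda$, we get $\ln|\Theta_I|\le p\ln(49\Lambda^42^\Lambda)\le p\Lambda\le D/N$.

Define

$$\theta_I(z)=\big(u^\ell_{\tau_0}-c_I,\ u^{\ell-1}_{\lfloor\tau_0/2\rfloor}-c_I\big)$$

if this pair lies in $\Gamma^2$, and $\theta_I(z)=0$ otherwise. In the first case, the cheap and true queries agree throughout $I$.

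Both components of the pair belong to $\mathbb G_\ell$, because $\mathbb G_{\ell-1}\subset\mathbb G_\ell$. By Lemma 3a) and Proposition 1a), both have norm at most

$$(2\Lambda^2+2)/q+C/\sqrt q\le3\Lambda^2/\sqrt q,$$

except with $P$-probability at most $(2L+3)\beta\le\delta\le k^{-2}$. ∎

### C.2 Bound for Gradient Error

**Lemma 5.** For every level $\ell$,

$$\frac1q\sum_{\tau=0}^{q-1}\mathbb E\|G^\ell_\tau-PY^\ell_\tau\|^2\le C\Lambda^7\gamma^2 .$$

*Proof.* Fix a round and write $Y=Y^\ell_\tau$, $\mu=PY$ and $\Pi=UU^\top$. The function $Y$ is determined before $U$ and $E$ are drawn.

The span in step 1 has dimension at most $2pN\le D$, so $U$ exists. By (4), this span contains the average of $Y$ over the $N$ fresh particles, although that average is never computed. Lemma 3b) therefore gives

$$\mathbb E\|\mu-\Pi\mu\|^2\le\frac{16\Lambda^4q^{-2}+4\delta}N\le C\Lambda^4\gamma^2. \tag{11}$$

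Let $h_a$ be the query (5). The Hadamard identities $\sum_ab_ab_a^\top=D\,\mathrm{Id}$ and $\|\sum_a\alpha_ab_a\|^2=D\sum_a\alpha_a^2$ give

$$\|G^\ell_\tau-\Pi\mu\|^2\le\frac{2M^2}D\sum_a(A_a-Ph_a)^2+\frac2D\sum_a\big(M\,Ph_a-\langle v_a,\mu\rangle\big)^2. \tag{12}$$

The second sum is the clipping bias. For fixed $z$ and $U$, the quantity $\langle v_a,Y(z)\rangle$ is a Rademacher sum with variance at most $\|Y(z)\|^2\le4$. Its fourth moment is thus at most $48$.

By Lemma 3b) and Hoeffding's inequality, its absolute value exceeds $M$ with probability at most $\delta+2e^{-\Lambda^2/2}\le2\delta$, jointly over $z$ and $E$. Jensen's inequality and Cauchy–Schwarz now give

$$\mathbb E\big(M\,Ph_a-\langle v_a,\mu\rangle\big)^2\le\sqrt{96\delta}\le10\gamma^2 .$$

For the first sum in (12), regard the rest of RelayGD, including the other levels, as the analyst. It interacts with this copy of Relay only through the returned answers. By Lemma 4 and Theorem 1, the expectation of the first term, averaged over $\tau$, is at most $CM^2\Lambda/N\le C\Lambda^7\gamma^2$. Combining this with (11) finishes the proof. ∎

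**Lemma 6.** $\displaystyle 2^{-L}\sum_{s=0}^{2^L-1}\mathbb E\|G_s-\nabla F(x_s)\|\le C\Lambda^5\gamma$.

*Proof.* At step $s$, the latest round of level $\ell$ is $\tau_\ell=\lfloor s/2^{L-\ell}\rfloor$, and $\tau_{\ell-1}=\lfloor\tau_\ell/2\rfloor$. Given $i$, the Jacobian sample in (4) is independent of the trackers. The means therefore telescope:

$$\sum_{\ell=0}^LPY^\ell_{\tau_\ell}=P\big[\nabla g_i(x_s)^\top\nabla f_i(u^L_s)\big].$$

By Lemma 3a), the right side is within $\Lambda^2\gamma+2\delta$ of $\nabla F(x_s)$.

All rounds of a given level are used for equally many steps. By Lemma 5 and Cauchy–Schwarz, each of the $L+1$ levels contributes at most $C\Lambda^{7/2}\gamma$ to the average error. ∎

### C.3 Bound for Oracle Cost

**Lemma 7.** An epoch uses $O(\sqrt p\,\Lambda^44^L)$ inner calls in expectation. For fixed $p$, it uses $\tilde O(2^{L\max\{2,\,1+p/2\}})$ outer calls in expectation.

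*Proof.* Fix a level and a window of $R$ rounds. We have $\sum_{\tau_0<\tau<\tau_0+R}r(\tau)^2\le R^2$. So the increments and Jacobians of one particle, at levels $\ell$ and $\ell-1$, cost $O(R^2)$ calls.

If $R<q$, the center $c_I$ costs a further $O(\Lambda q)$ calls. If $R=q$, the initial medians cost $O(\Lambda q^2)$. In either case a particle costs $O(\Lambda qR)$.

A layer has $q/R$ windows with $n$ particles each, so it costs $O(\Lambda nq^2)$. There are $J\le3\Lambda$ such layers, and $n=O(\sqrt p\,\Lambda N)$. The top layer costs $O(\Lambda Nq^2)$ in expectation, and step 1 of RelayGD costs $O(Nq)$ in total. Since $Nq^2=4^L$, a level costs $O(\sqrt p\,\Lambda^34^L)$. Summing over levels proves the first claim.

Each of the two gradients $\nabla f_i$ in (4) depends on only one component of $\theta$. A particle thus needs at most $2|\Gamma|$ outer calls per round. By (10), for fixed $p$ a level needs

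$$O(Jnq|\Gamma|)=\tilde O(4^Lq^{p/2-1})$$

outer calls. Since $1\le q\le2^L$, the second claim follows. ∎

### C.4 Proof of Theorem 2

We use the standard descent argument for normalized steps [18]. For any vector $G$, we have $\langle\nabla F,G/\|G\|\rangle\ge\|\nabla F\|-2\|G-\nabla F\|$. Since $\nabla F$ is 2-Lipschitz,

$$F(x_{s+1})\le F(x_s)-\gamma\|\nabla F(x_s)\|+2\gamma\|G_s-\nabla F(x_s)\|+\gamma^2 .$$

Sum over all $4^L=\gamma^{-2}$ steps. Assumption 3 and Lemma 6 give

$$\mathbb E\|\nabla F(\hat x)\|\le2\gamma+C\Lambda^5\gamma .$$

Choose the smallest admissible $L$ for which the right side is at most $\epsilon$. Then $\Lambda=O(\log(2p/\epsilon))$ and $2^L=O(\Lambda^5/\epsilon)$. Multiplying the costs in Lemma 7 by the $2^L$ epochs proves both bounds on the number of calls. Every sampled context receives at least one inner call, which bounds the number of contexts. ∎

## Appendix D. Proof for the Lower Bound

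We use a chain of hidden directions, as in [9], but with bounded noise. Notation in this appendix is local.

### D.1 Construction

Fix a smooth $\psi$ that equals $0$ on $(-\infty,0]$, equals $1$ on $[1,\infty)$, and is strictly increasing in between. For small $\lambda>0$, put $\mu=20\lambda$ and $K=\lfloor1/\lambda\rfloor$. Draw $e_1,\dots,e_K$ independently and uniformly from $\{\pm b^{-1/2}\}^b$.

For $x=(x_1,\dots,x_K)\in(\mathbb R^b)^K$, set $s_0=1$ and define

$$\rho_j=\sqrt{1+\|x_j\|^2},\qquad y_j=x_j/\rho_j,\qquad s_j=\langle e_j,y_j\rangle,$$

$$a_j=\psi(4s_{j-1}-1),\qquad \omega_j=1-\psi\Big(\sum_{l\ge j}(8s_l-1)_+^4\Big).$$

A sample is $\xi=(\xi_1,\dots,\xi_K)$, with independent coordinates in $\{\pm b^{-1/2}\}$ and $\mathbb E\xi_j=\mu e_j$. Let

$$F(x)=\sum_j\big(\lambda\rho_j-\mu a_j(1+s_j)\big),\qquad g(x;\xi)=F(x)-\sum_ja_j\omega_j\langle y_j,\xi_j-\mu e_j\rangle .$$

The first two derivatives of $\rho_j$, $y_j$ and $s_j$ are bounded by absolute constants. Thus $\|\nabla F\|\le C\lambda\sqrt K$, the block-tridiagonal Hessian of $F$ has norm at most $C\lambda$, and $F(0)-\inf F\le2\mu K\le40$.

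Wherever the sum inside $\omega_j$ is at most one, its gradient and its block-diagonal Hessian have norm at most $C$. Moreover, $a_j\omega_j\ne0$ requires $s_{j-1}>1/4$ and $s_l<1/4$ for all $l\ge j$. This holds for at most one $j$, and the other noise terms vanish together with their first two derivatives. Hence $g/C_0$, with $f(u)=u$, satisfies Assumptions 1–3 for an absolute constant $C_0$.

**Lemma 8.** If $s_K<1/2$, then $\|\nabla F(x)\|\ge\lambda/2$.

*Proof.* Take the first $j$ with $s_j<1/2$, so that $a_j=1$. Since $\psi'\ge0$ and every $1+s_l\ge0$, dropping the index $j$ we have

$$\lambda^{-1}\nabla_{x_j}F=y-A(e-sy)/\rho\quad\text{for some }A\ge20 .$$

- If $\|y\|\le0.9$, its inner product with $e$ is $s-A(1-s^2)/\rho\le0.5-20(0.19)^{3/2}<-1$.
- If $\|y\|>0.9$ and $s\le0$, its inner product with $y$ is at least $\|y\|^2$.
- If $\|y\|>0.9$ and $0<s<1/2$, its component orthogonal to $e$ has norm at least $\sqrt{0.81-0.25}$.

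In each case its norm is at least $1/2$. ∎

### D.2 Proof of Theorem 3

Let $Q=\lfloor1/(1000\mu^2)\rfloor$, and consider an algorithm making fewer than $KQ$ calls. Treat its output as one more query, and split the queries into $K$ phases of length $Q$.

Define a modified oracle as follows. During phase $j$, it sets $a_l=0$ for $l>j$, and it deletes the terms with $l\ge j$ from the sums defining the $\omega$'s. If the query has $s_l<1/8$ for all $l\ge j$, the modified and true answers coincide.

During phase $j$, the $j$-th terms of the modified function add up to

$$\lambda\rho_j-a_j\big(\mu+\langle y_j,\xi_j\rangle\big),$$

and no term contains $e_j,\dots,e_K$ explicitly. So until the end of phase $l$, the modified run depends on $e_l$ only through at most $Q$ independent copies of $\xi_l$. This remains true if samples are reused.

Reveal all $Q$ copies in advance, together with all randomness unrelated to $e_l$. The queries through phase $l$ are then fixed. The coordinates of $e_l$ are conditionally independent, with some mean vector $\bar e_l$.

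Each observed sign carries at most $\mu^2$ nats of information about the corresponding sign of $e_l$. Pinsker's inequality gives $\mathbb E\|\bar e_l\|^2\le2Q\mu^2\le0.002$. By the law of large numbers, $\|\bar e_l\|<1/16$ with probability tending to one as $b\to\infty$. For each query through phase $l$, the conditional variance of $\langle y_l,e_l-\bar e_l\rangle$ is at most $1/b$.

Apply Chebyshev's inequality and a union bound over the at most $K^2Q$ pairs of queries and indices. For large $b$, with probability at least $0.9$, every query in every phase $j$ has $s_l<1/8$ for all $l\ge j$. On this event the true and modified runs agree, and Lemma 8 applies to the output. By averaging, the same probability bound holds for some fixed $e_1,\dots,e_K$.

Finally, take $\lambda=4C_0\epsilon$. On this event, the rescaled objective has gradient norm at least $2\epsilon$ at the output, while $KQ=\Omega(\epsilon^{-3})$. ∎
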